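\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\hL}{\widehat{L}}

\title{Is the Weaker Model Necessary?\\ What a Modulus-Free Embedding Can Do about Grokking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{xu} shorten grokking with an embedding that a weaker model has learned on the same task. They also observe that plain binary encoding helps for addition modulo $p$ but not for multiplication. We ask whether any embedding fixed before the modulus is known can do for multiplication what binary encoding does for addition. We answer this for the cross-entropy loss of networks in the lazy regime. For addition, the binary embedding provably generalizes without delay from $\widetilde O(p)$ examples. For multiplication, every fixed embedding, of any dimension and followed by any architecture, leaves the test loss at chance for $\widetilde\Omega(p^2)$ steps, for almost all primes $p$. This is the time it takes to memorize the whole table. The proof uses the large sieve and assumes no symmetry of the model. We classify all polynomial tasks of degree at most two in this way, and the binary embedding is optimal for each of them. We then show that sharing one embedding table among $M\le p^{1/17}$ moduli costs a factor $\widetilde\Theta(M^2)$ for multiplication. Finally, with binary inputs, a polynomial gap between the two operations persists in fully trained two-layer networks and disappears at three layers.
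\end{abstract}

\section{Introduction}

A network trained on part of a modular arithmetic table often fits its training set long before it predicts the rest of the table. This is known as grokking \citep{power}. \citet{xu} showed that the length of the delay depends strongly on how the integers are embedded. Their method, GrokTransfer, trains a small model on the task and passes its embedding to a larger one.

To motivate the method, they first try embeddings that need no training. Writing the inputs in binary is enough to soften the transition for $a+b \bmod p$. It does not work for $ab\bmod p$, and from there they turn to learned embeddings. The contrast is puzzling. Multiplication of nonzero residues is addition modulo $p-1$ with the tokens renamed, and the binary code was designed with no modulus in mind. One might expect multiplication to have a code of its own, built perhaps from logarithms, from prime factorizations, or by a language model. We therefore ask:

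\begin{center}
\textit{Can one embedding of the integers, chosen before the modulus, take the place of the weaker model?}
\end{center}

We study the question in the lazy regime, where the features stay as they were at initialization. A standard account of grokking is that this early phase memorizes and a later phase generalizes \citep{lyu,kumar}. In that account, an embedding removes the delay if the lazy phase already generalizes. Measured by the test loss, the answer is yes for addition and no for multiplication. Table~\ref{tab:summary} lists the bounds.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove that the binary embedding removes the delay for every task $Q(\alpha a+\beta b)\bmod p$ (Theorem~\ref{thm:easy}). For every other quadratic task, no fixed feature map improves on memorization by more than logarithmic factors, outside a vanishing fraction of primes (Theorem~\ref{thm:sieve}).
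\item We find the price of making one embedding table serve multiplication for $M$ primes. It is a factor $M^2$ up to logarithms, and concatenating one Fourier embedding per prime is optimal (Theorem~\ref{thm:share}).
\item For the binary embedding we go beyond the lazy regime. At every large prime, two trained layers still pay a polynomial factor for multiplication, while three do not (Theorems~\ref{thm:two} and~\ref{thm:three}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Task & Embedding & Model & Squared norm needed\\
\midrule
$a+b$ & binary & lazy & $\widetilde\Theta(p)$, every $p$\\
$ab$ & any fixed one & lazy & $\widetilde\Omega(p^2)$, almost every $p$\\
$ab$ & best table for $M$ given primes & lazy & $\widetilde\Theta(pM^2)$\\
$ab$ & binary & two trained layers & $\Omega(p^{10/9})$, every $p$\\
$ab$ & binary & three trained layers & $\widetilde O(p)$, every $p$\\
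\bottomrule
\end{tabular}
\caption{Squared norm needed to solve the task with margin one. For trained layers, the norm is the product of their Frobenius norms. Each lower bound already applies to a test loss one nat below chance.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

\paragraph{Embeddings and grokking.}
\citet{jia} extends GrokTransfer to internal blocks and studies transfer between operations at a fixed modulus. \citet{jeong} compute a good embedding subspace from the full group table. Both use knowledge of the particular group. \citet{doshi} and \citet{nguyen} find multiplicative characters in the weights of networks that have grokked $ab\bmod p$. Closest to our question is the embedding of \citet{hwang}, which concatenates additive characters for a list of primes and is tested on modular addition. We know of no earlier bound on what an embedding shared across moduli can achieve.

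\paragraph{Lower bounds for fixed features.}
The closest theorem is that of \citet{mohamadi}: permutation-equivariant kernel methods need a constant fraction of the addition table to reach small square loss. This covers one-hot inputs. It does not cover binary or pretrained embeddings, which break the symmetry, and it cannot distinguish tasks that differ by a renaming of tokens. Theorem~\ref{thm:sieve} covers every kernel and the cross-entropy loss. In exchange, it excludes a few primes, loses logarithmic factors, and depends on the norm of the predictor. The lower bounds of \citet{pozdnyakov} for the M\"obius function also rest on equivariance. \citet{takhanov} bound gradients for multiplication by an unknown residue at a known modulus. The principle that fixed features cannot align with many nearly orthogonal targets is well known \citep{shalev,kamath}. Here the targets are indexed by the modulus, and their near-orthogonality comes from analytic number theory.

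\paragraph{Tools from elsewhere.}
That $a+b=s$ can be checked without propagating carries is due to \citet{cortadella}. Our analysis of gradient descent is the stability argument of \citet{schliserman}. We use the large sieve \citep{mv}, the bound of \citet{burgess}, and the Hal\'asz--Montgomery method for large values \citep{montgomery}. The $L^1$ estimate in Lemma~\ref{lem:digits} follows \citet{bourgain}, who builds on work of Mauduit and Rivat. Section~\ref{sec:trained} parallels the separation of depths two and three for integer multiplication in threshold circuits \citep{hajnal,siu}.

\subsection{Notation}

The vocabulary is $\{0,\dots,N-1\}$ with $N=2^\ell$. Let $\cP$ be the set of primes in $(N/2,N)$, so that $|\cP|=\Theta(N/\ell)$. We write $e(\theta)=\exp(2\pi \mathrm{i}\theta)$, $\phi(u)=\max\{u,0\}$, and $\be_c$ for a standard basis vector. Norms are Euclidean or Frobenius. A character $\chi$ modulo $p$ is a Dirichlet character, and $\chi_0$ is the principal one. The letter $C$ denotes constants that depend only on the task $F$ and the constant $C_0$ introduced below. We take $\ell$ large in terms of these. A tilde hides powers of $\ell$.

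\section{Embeddings That Do Not Know the Modulus}

\subsection{The Setup of Tasks and Models}

A task is a fixed nonconstant polynomial $F\in\Z[a,b]$. For $p\in\cP$, an input $x=(a,b)$ is uniform on $X_p=\{0,\dots,p-1\}^2$ and has label $y(x)=F(x)\bmod p$. A model outputs logits $f(x)\in\R^p$, and its test loss is
\[
L(f)=\E_x\Big[\log\sum_{c}\exp f_c(x)-f_{y(x)}(x)\Big].
\]
Uniform guessing has loss $\log p$, which we call chance. The training loss $\hL$ is the corresponding average over $n$ independent examples. The model has \emph{margin one} at $x$ if $f_{y(x)}(x)\ge f_c(x)+1$ for every $c\ne y(x)$.

A \emph{feature map} is any map $\Phi$ from $\{0,\dots,N-1\}^2$ to the unit ball of a Euclidean space. It may depend on $F$ and $N$, but the same $\Phi$ is used for every $p$. The \emph{lazy model} is $f(x)=W\Phi(x)$, trained by
\[
W_0=0,\qquad W_{t+1}=W_t-\nabla\hL(W_t).
\]

The main example comes from an \emph{embedding table} $E$, which assigns to each token a unit vector in a space of any dimension. Put $z(x)=(E(a),E(b))/\sqrt2$, and let $\Phi_E$ be a feature map with
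\[
\langle\Phi_E(x),\Phi_E(x')\rangle=\kappa\big(\langle z(x),z(x')\rangle\big),\qquad \kappa(u)=\sum_{k\ge0}\kappa_ku^k .
\]
For a constant $C_0\ge1$, we assume:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} $\kappa_k\ge0$ and $\sum_k\kappa_k=1$.
\item\label{A2} $\kappa_k\ge(k+1)^{-3}/C_0$ for every even $k$.
\item\label{A3} $\sum_{k>K}\kappa_k\le C_0K^{-1/2}$ for every $K\ge1$.
\end{enumerate}
These hold for the random-feature kernel and the neural tangent kernel of an infinitely wide ReLU network of any fixed depth (Appendix~\ref{app:relu}).

If $a_0,\dots,a_{\ell-1}$ are the bits of $a$, the \emph{binary embedding} is
\[
E_{\bin}(a)=(1,\,2a_0-1,\dots,2a_{\ell-1}-1)/\sqrt{\ell+1}.
\]
This is the code used by \citet{xu}, with the bits centered and a constant coordinate added. We write $\Phi_{\bin}$ for its feature map. A table is \emph{separated} if $|\langle E(a),E(a')\rangle|\le1-\ell^{-C_0}$ for all $a\ne a'$. The binary and one-hot tables are separated.

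\subsection{Two Quantities That Govern the Delay}

The \emph{cost} $\Gamma_p(\Phi)$ is the least value of $\|V\|^2$ such that $V\Phi$ has margin one on all of $X_p$, or $\infty$ if there is no such $V$. The \emph{signal} $g_p(\Phi)\ge0$ is the norm of the population gradient at $W=0$:
\begin{equation}\label{eq:signal}
g_p(\Phi)^2=\sum_{c=0}^{p-1}\Big\|\E_x\big[(\one\{y(x)=c\}-1/p)\,\Phi(x)\big]\Big\|^2 .
\end{equation}
A small cost rules out a delay, and a small signal forces one.

\begin{lemma}\label{lem:gd}
Let $t\ge1$ and $\Lambda=\log^2(pt)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\hL(W_t)\le C\,\Gamma_p\Lambda/t$ and $\E[L(W_t)-\hL(W_t)]\le C\,\Gamma_p\Lambda/n$.
\item $L(W)\ge\log p-g_p\|W\|$ for every $W$. Moreover, $\|W_t\|^2\le2t\log p$ and $\Gamma_p\ge1/(4g_p^2)$.
\item Let $\Phi=\Phi_E$ with $E$ separated. For any $n$ inputs there is a $V$ with $\|V\|^2\le n\ell^C$ and $V\Phi(x)=\be_{y(x)}$ at each of them. Moreover, $\hL(W_t)\le n\ell^C\Lambda/t$ and $\|W_t\|^2\le n\ell^C\Lambda$.
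\end{enumerate}
\end{lemma}

The expectation in (a) is over the training set. All other statements hold for every training set. Proofs are in Appendix~\ref{app:proofs}.

\section{Addition versus Multiplication in the Lazy Regime}

We say that $F$ has \emph{linear type} if $F=Q(\alpha a+\beta b)$ with $\alpha,\beta\in\Z$ and $Q\in\Z[s]$. Thus $a+b$ and $a-b$ have linear type, while $ab$, $a^2+b^2$ and $a^2+ab+b^2$ do not.

\subsection{The Binary Embedding Removes the Delay for Addition}

\begin{theorem}\label{thm:easy}
If $F$ has linear type, then $\Gamma_p(\Phi_{\bin})\le p\ell^C$ for every $p\in\cP$. Hence, for all $n,t\ge1$,
\[
\hL(W_t)\le\frac{p\,\ell^C\log^2(pt)}{t},\qquad
\E\big[L(W_t)-\hL(W_t)\big]\le\frac{p\,\ell^C\log^2(pt)}{n}.
\]
\end{theorem}

With $\widetilde O(p)$ examples, the expected test loss follows the training loss from the first step until both are $o(1)$, which takes $\widetilde O(p)$ steps. The test error is at most $L/\log2$, so it vanishes too.

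The reason is that the network has one logit per residue, so each logit only has to check a proposed answer. Computing a sum involves long chains of carries. Checking a sum takes $O(\ell)$ tests on a bounded number of bits each, and a lazy network expresses such tests with small norm.

\subsection{No Embedding Does the Same for Multiplication}

\begin{theorem}\label{thm:sieve}
Let $F$ have degree two and not be of linear type. Every feature map $\Phi$ satisfies
\begin{equation}\label{eq:budget}
\sum_{p\in\cP}g_p(\Phi)^2\le\frac{C\ell^3}{N}.
\end{equation}
Consequently, for all but a fraction $C\ell^{-2}$ of the primes $p\in\cP$, the following hold for every training set and every $t\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every $W$ has $L(W)\ge\log p-\ell^3\|W\|/p$. In particular, $L(W_t)\ge\log p-\ell^4\sqrt t/p$.
\item If $\Phi=\Phi_E$ with $E$ separated, then
\[
\hL(W_t)\le\frac{n\,\ell^C\log^2(pt)}{t},\qquad L(W_t)\ge\log p-\frac{\sqrt n\,\ell^C\log(pt)}{p}.
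\]
\end{enumerate}
\end{theorem}

Inequality~\eqref{eq:budget} gives each feature map a total budget of signal. By Lemma~\ref{lem:gd}(b), a single prime with cost $\widetilde O(p)$ uses a share $\widetilde\Omega(1)$ of it. So a feature map can serve only $\widetilde O(1)$ primes as well as the binary embedding serves all of them for addition. The first bound in (a) applies to any optimizer, and to a linear head on any frozen pretrained model.

To compare the two theorems, fix $\varepsilon>0$ and let $p^{1+\varepsilon}\le n\le p^{2-\varepsilon}$. On addition, the binary embedding generalizes with no delay. On multiplication, every separated table fits the training set within $\widetilde O(n)$ steps. For almost all primes, its test loss then stays above $\log p-o(1)$ until time $\exp(p^{\varepsilon/3})$.

\begin{corollary}\label{cor:optimal}
Let $F$ have degree at most two, and let $\Phi$ be any feature map. For all but a fraction $C\ell^{-2}$ of $p\in\cP$,
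\[
\Gamma_p(\Phi_{\bin})\le\ell^C\,\Gamma_p(\Phi),\qquad
\Gamma_p(\Phi_{\bin})=\begin{cases}\widetilde\Theta(p)&\text{if $F$ has linear type,}\\ \widetilde\Theta(p^2)&\text{otherwise.}\end{cases}
\]
\end{corollary}

Thus binary encoding is as good as any modulus-free feature map, up to logarithms, even one designed for the polynomial at hand.

\subsection{The Price of Sharing an Embedding Table}

Suppose that only $M$ primes, forming a set $\cQ\subset\cP$, have to be served. The feature map $M^{-1/2}\bigoplus_{q\in\cQ}\be_{F(x)\bmod q}$ has cost at most $pM$ at each $p\in\cQ$, and \eqref{eq:budget} shows that this is optimal up to logarithms. That map reads $a$ and $b$ together. An embedding table reads them one at a time, and it pays more.

\begin{theorem}\label{thm:share}
Let $F=ab$, and let $\cQ\subset\cP$ have $M$ elements, where $1\le M\le N^{1/17}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
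\item There is a table $E$ with $\Gamma_p(\Phi_E)\le C\ell^4pM^2$ for every $p\in\cQ$.
\item For every table $E$, at least half of the primes $p\in\cQ$ have $g_p(\Phi_E)^2\le C\ell^6/(pM^2)$, and hence $\Gamma_p(\Phi_E)\ge pM^2/(C\ell^6)$.
\end{enumerate}
\end{theorem}

The table in (a) concatenates $\ell$ multiplicative characters for each prime. For $M=1$ it removes the delay from $\widetilde O(p)$ examples, by Lemma~\ref{lem:gd}(a). Adapting the embedding to the modulus, which is the job of the weaker model, is therefore worth a factor $\widetilde\Theta(p)$ for multiplication. For addition it is worth only $\widetilde O(1)$.

\section{Beyond the Lazy Regime}\label{sec:trained}

We now train every layer. In this section $F=ab$, the input $z(x)$ comes from the binary embedding, and $p\in\cP$ is arbitrary.

\subsection{Two Layers}

\begin{theorem}\label{thm:two}
Every network $f=W_2\phi(W_1z)$, of any width, satisfies
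\[
L(f)\ge\log p-Cp^{-5/9}\,\|W_1\|\,\|W_2\|.
\]
If the width exceeds $np$ and $0<\omega<1$, every minimizer of $\hL+\omega(\|W_1\|^2+\|W_2\|^2)$ satisfies
\[
\hL(f)\le\omega\sqrt n\,\ell^C\log(p/\omega),\qquad L(f)\ge\log p-p^{-5/9}\sqrt n\,\ell^C\log(p/\omega).
\]
\end{theorem}

Take $n\le p^{10/9-\varepsilon}$ and weight decay $\omega=p^{-K}$ for any fixed $K\ge1$. Then even the global minimizer fits the training set while its test loss stays above $\log p-o(1)$. We do not expect the exponent $10/9$ to be sharp.

\subsection{Three Layers}

\begin{theorem}\label{thm:three}
For an absolute constant $C_1$, let $\mathcal N$ consist of the networks $W_3\phi(W_2\phi(W_1z))$ whose hidden widths and absolute weights are at most $\ell^{C_1}$. Some network in $\mathcal N$ has margin one on $X_p$. With probability at least $1-\exp(-p)$, every network in $\mathcal N$ with margin one on the training set has test error at most $p\ell^C/n$.
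\end{theorem}

\citet{xu} compare embeddings on three-layer networks. At that depth, $\widetilde O(p)$ examples suffice for multiplication in principle, but lazy training cannot make use of them. This is consistent with their observation that multiplication keeps its sharp transition under the binary embedding.

\section{Conclusion}

In the lazy regime, a task of degree at most two needs an embedding adapted to the modulus exactly when it does not have linear type. For tasks of linear type, binary encoding already does the job of the weaker model. For the others, no fixed feature map helps at more than a vanishing fraction of primes.

These results have limits. The lower bounds concern cross-entropy and do not by themselves bound accuracy: a model at chance loss could still rank the correct class first by a tiny margin. They are asymptotic, and they say nothing about a specific size such as $p=113$ with a quarter of the table observed. We do not prove that a weaker model learns the table of Theorem~\ref{thm:share}(a), or that gradient descent finds the network of Theorem~\ref{thm:three}. It remains open whether Theorem~\ref{thm:sieve} extends to higher degree, and whether the factor $M^2$ persists up to $M=\sqrt p$.

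\begin{thebibliography}{99}\small
\bibitem[Bourgain(2013)]{bourgain} J.~Bourgain. M\"obius--Walsh correlation bounds and an estimate of Mauduit and Rivat. \emph{J. Anal. Math.}, 119, 2013.
\bibitem[Burgess(1963)]{burgess} D.~A. Burgess. On character sums and $L$-series. II. \emph{Proc. London Math. Soc.} (3), 13, 1963.
\bibitem[Cho and Saul(2009)]{cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[Cortadella and Llaber\'ia(1992)]{cortadella} J.~Cortadella and J.~M. Llaber\'ia. Evaluation of $A+B=K$ conditions without carry propagation. \emph{IEEE Trans. Computers}, 41, 1992.
\bibitem[Doshi et~al.(2024)]{doshi} D.~Doshi, T.~He, A.~Das, and A.~Gromov. Grokking modular polynomials. arXiv:2406.03495.
\bibitem[Hajnal et~al.(1993)]{hajnal} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an. Threshold circuits of bounded depth. \emph{J. Comput. System Sci.}, 46, 1993.
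\bibitem[Hwang et~al.(2026)]{hwang} H.~Hwang, S.~Bae, and D.~Lee. Prime Fourier embeddings: A principled basis for modular arithmetic. arXiv:2606.23044.
\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Jeong et~al.(2026)]{jeong} S.~Jeong, J.~Kim, and H.~Hwang. Grokking as a subspace search: Computing the destination before training. arXiv:2611.30116.
\bibitem[Jia(2026)]{jia} Z.~Jia. Beyond embedding transfer: Architectural interfaces, iso-parameter scaling, and preconditioner-governed consolidation in grokking. arXiv:2609.18078.
\bibitem[Kamath et~al.(2020)]{kamath} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
\bibitem[Kumar et~al.(2024)]{kumar} T.~Kumar, B.~Bordelon, S.~Gershman, and C.~Pehlevan. Grokking as the transition from lazy to rich training dynamics. \emph{ICLR}, 2024.
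\bibitem[Lyu et~al.(2024)]{lyu} K.~Lyu, J.~Jin, Z.~Li, S.~Du, J.~Lee, and W.~Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\bibitem[Mohamadi et~al.(2024)]{mohamadi} M.~A. Mohamadi, Z.~Li, L.~Wu, and D.~Sutherland. Why do you grok? A theoretical analysis of grokking modular addition. arXiv:2407.12332.
\bibitem[Montgomery(1971)]{montgomery} H.~L. Montgomery. \emph{Topics in Multiplicative Number Theory}. Springer, 1971.
\bibitem[Montgomery and Vaughan(1973)]{mv} H.~L. Montgomery and R.~C. Vaughan. The large sieve. \emph{Mathematika}, 20, 1973.
\bibitem[Nguyen(2026)]{nguyen} H.~D. Nguyen. The discrete-log clock: How a transformer learns modular multiplication. arXiv:2606.17399.
\bibitem[Power et~al.(2022)]{power} A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin, and V.~Misra. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
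\bibitem[Pozdnyakov(2026)]{pozdnyakov} A.~Pozdnyakov. On (not) learning the M\"obius function. arXiv:2604.23427.
\bibitem[Schliserman and Koren(2022)]{schliserman} M.~Schliserman and T.~Koren. Stability vs implicit bias of gradient methods on separable data and beyond. \emph{COLT}, 2022.
\bibitem[Shalev-Shwartz et~al.(2017)]{shalev} S.~Shalev-Shwartz, O.~Shamir, and S.~Shammah. Failures of gradient-based deep learning. \emph{ICML}, 2017.
\bibitem[Siu and Roychowdhury(1994)]{siu} K.-Y. Siu and V.~Roychowdhury. On optimal depth threshold circuits for multiplication and related problems. \emph{SIAM J. Discrete Math.}, 7, 1994.
\bibitem[Takhanov et~al.(2023)]{takhanov} R.~Takhanov et~al. Gradient descent fails to learn high-frequency functions and modular arithmetic. arXiv:2310.12660.
\bibitem[Xu et~al.(2025)]{xu} Z.~Xu, Z.~Ni, Y.~Wang, and W.~Hu. Let me grok for you: Accelerating grokking via embedding transfer from a weaker model. \emph{ICLR}, 2025. arXiv:2504.13292.
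\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs}\label{app:proofs}

\paragraph{Additional notation.}
For a real function $h$ on $X_p$, let $\|h\|_\Phi$ be the least $\|v\|$ with $h=\langle v,\Phi(\cdot)\rangle$ on $X_p$. If logits $(h_c)_c$ have margin one on $X_p$, then $\Gamma_p\le\sum_c\|h_c\|_\Phi^2$. The map $\Phi_E$ has the same inner products as $\bigoplus_k\sqrt{\kappa_k}\,z^{\otimes k}$. Hence any product of $k$ coordinates of $z$ satisfies
\begin{equation}\label{eq:monomial}
\|z_{i_1}\cdots z_{i_k}\|_{\Phi_E}\le\kappa_k^{-1/2}.
\end{equation}
A \emph{dyadic interval} is a set $[u2^j,(u+1)2^j)\subset[0,N)$ with integers $u\ge0$ and $0\le j<\ell$. The binary expansion of $p$ splits $[0,p)$ into at most $\ell$ dyadic intervals of distinct lengths. We also use \eqref{eq:signal} for complex-valued maps; $g_p$ is a seminorm on them.

\subsubsection{Proof of Lemma~\ref{lem:gd}}

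\begin{proof}
Let $\psi_i(W)$ be the loss on the $i$-th example, and let $\pi$ be the softmax of its logits. The gradient is $(\pi-\be_y)\Phi(x)^\top$, and $\|\Phi(x)\|\le1$. So $\psi_i$ is convex and $1$-smooth, and
\begin{equation}\label{eq:self}
\|\nabla\psi_i\|\le\sqrt2\,(1-\pi_y)\le\sqrt2\min\{1,\psi_i\}.
\end{equation}
Smoothness gives $\hL(W_{s+1})\le\hL(W_s)-\frac12\|\nabla\hL(W_s)\|^2$, so the training loss never increases. Together with convexity, it gives for every $U$
\[
2\hL(W_{s+1})-2\hL(U)\le\|W_s-U\|^2-\|W_{s+1}-U\|^2 .
\]
Summing over $s<t$,
\begin{equation}\label{eq:regret}
\|W_t-U\|^2+2\sum_{s=1}^t\hL(W_s)\le\|U\|^2+2t\hL(U).
\end{equation}
Suppose $V\Phi$ has margin one on the training set. Then $\|V\|^2\ge1/2$, and $U=\log(pt)V$ has $\hL(U)\le1/t$. So \eqref{eq:regret} gives
\begin{equation}\label{eq:comparator}
t\hL(W_t)\le\sum_{s=1}^t\hL(W_s)\le C\|V\|^2\Lambda,\qquad\|W_t\|^2\le C\|V\|^2\Lambda .
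\end{equation}

\textbf{(a)} The first bound follows from \eqref{eq:comparator}. Let $W^i_t$ be the iterates of gradient descent on $\frac1n\sum_{j\ne i}\psi_j$. A unit gradient step on a convex $1$-smooth function is nonexpansive. By \eqref{eq:self},
\[
\|W_t-W_t^i\|\le\frac{\sqrt2}{n}\sum_{s<t}\psi_i(W_s).
\]
Since $W_t^i$ is independent of the $i$-th example, $\E L(W_t^i)=\E\psi_i(W_t^i)$. Both $L$ and $\psi_i$ are $\sqrt2$-Lipschitz, so $\E[L(W_t)-\psi_i(W_t)]\le2\sqrt2\,\E\|W_t-W_t^i\|$. Average over $i$, and use $\hL(W_0)=\log p$ and \eqref{eq:comparator}:
\[
\E[L(W_t)-\hL(W_t)]\le\frac4n\sum_{s<t}\E\hL(W_s)\le\frac{C\,\Gamma_p\Lambda}{n}.
\]

\textbf{(b)} Convexity gives $L(W)\ge L(0)+\langle\nabla L(0),W\rangle\ge\log p-g_p\|W\|$. Taking $U=0$ in \eqref{eq:regret} bounds $\|W_t\|^2$. If $f=V\Phi$ has margin one on $X_p$, then
\[
g_p\|V\|\ge-\langle\nabla L(0),V\rangle=\E_x\Big[f_{y(x)}(x)-\frac1p\sum_cf_c(x)\Big]\ge\frac12 .
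\]

\textbf{(c)} Put $\delta=\ell^{-C_0}$. Distinct inputs have $|\langle z(x),z(x')\rangle|\le1-\delta/2$. Let $k$ be the least even integer above $2\delta^{-1}\log(2N^2)$. The matrix $(\langle z(x),z(x')\rangle^k)$ has unit diagonal, and its off-diagonal row sums are at most $N^2\exp(-\delta k/2)\le1/2$. The other terms of $\kappa$ contribute positive semidefinite matrices. By \ref{A2}, the Gram matrix $K$ of $\Phi_E$ on any set of distinct inputs has smallest eigenvalue at least $\kappa_k/2\ge\ell^{-C}$.

Remove repeated inputs, and let $Y$ have columns $\be_{y(x)}$. The minimum-norm interpolant has $\|V\|^2=\operatorname{tr}(YK^{-1}Y^\top)\le n\ell^C$. Now apply \eqref{eq:comparator}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:easy}}

\begin{proof}
We may assume $|\alpha|+|\beta|\ge1$, since $F$ is nonconstant. Put $A=|\alpha|+|\beta|$. Let $r$ be the least integer with $2^r>4A$, and put $J=\ell+r$. For $1\le j\le J$ define
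\[
a^{(j)}=\sum_{\max\{0,j-r\}\le i<j}a_i2^i,
\]
where $a_i=0$ for $i\ge\ell$, and define $b^{(j)}$ likewise. Modulo $1$, the numbers $a/2^j$ and $a^{(j)}/2^j$ differ by less than $2^{-r}$. So for every integer $s$, the number
\[
\theta_{j,s}(x)=\frac{\alpha a^{(j)}+\beta b^{(j)}-s}{2^j}
\]
differs from $(\alpha a+\beta b-s)/2^j$ by less than $1/4$ modulo $1$. Let
\[
T_{j,s}(x)=\one\{\operatorname{dist}(\theta_{j,s}(x),\Z)\ge1/4\}.
\]
This test reads at most $2r$ bits of $x$.

Let $|s|\le Ap$ and $u=\alpha a+\beta b-s$. If $u=0$, every $T_{j,s}$ vanishes. If $u\ne0$, then $|u|\le2Ap<2^{J-1}$, so $u$ is an odd multiple of $2^{j-1}$ for some $1\le j\le J$. For that $j$ we have $u/2^j\equiv1/2\pmod1$, and $T_{j,s}=1$.

For a class $c$, let $R_c=\{s\in\Z:|s|\le Ap,\ Q(s)\equiv c\pmod p\}$. As $p$ is a large prime, $|R_c|\le(2A+1)\deg Q$. Define
\[
h_c=-\prod_{s\in R_c}\ \sum_{j=1}^JT_{j,s},
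\]
with an empty product equal to $1$. Then $h_c(x)=0$ if $y(x)=c$, and $h_c(x)\le-1$ otherwise. These logits have margin one.

Expanding the product writes $-h_c$ as a sum of at most $\ell^C$ Boolean functions. Each reads at most $k$ bits, where $k=2r(2A+1)\deg Q$ is an even constant. Such a function is a combination of at most $2^k$ monomials in the centered bits, with coefficients in $[-1,1]$. Pad each monomial to degree $k$ with the constant coordinate. By \eqref{eq:monomial}, its norm is at most $(2\ell+2)^{k/2}\kappa_k^{-1/2}$. Thus $\|h_c\|_{\Phi_{\bin}}\le\ell^C$ and $\Gamma_p\le p\ell^C$. Lemma~\ref{lem:gd}(a) gives the rest.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sieve} and Corollary~\ref{cor:optimal}}

We use the large sieve in the following form \citep{mv}. If the real numbers $\theta_r$ are at mutual distance at least $\delta$ modulo $1$, and the complex numbers $v_m$ are supported on $H$ consecutive integers, then
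\begin{equation}\label{eq:ls}
\sum_r\Big|\sum_mv_me(m\theta_r)\Big|^2\le(H+\delta^{-1})\sum_m|v_m|^2 .
\end{equation}
Summing over coordinates extends this to vectors $v_m$.

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
Parseval's identity in the variable $c$ turns \eqref{eq:signal} into
\[
p^5g_p^2=\sum_{k=1}^{p-1}\Big\|\sum_{x\in X_p}e\big(kF(x)/p\big)\Phi(x)\Big\|^2 .
\]
The range of the inner sum depends on $p$, so we split it into fixed pieces. For a dyadic interval $I$, let
\[
S_I(\theta)=\sum_{x:\,\max\{a,b\}\in I}e(\theta F(x))\Phi(x),\qquad r_I(m)=\#\{x:\max\{a,b\}\in I,\ F(x)=m\}.
\]
Since $X_p=\{x:\max\{a,b\}\in[0,p)\}$, the Cauchy--Schwarz inequality gives
\[
\sum_{p\in\cP}p^5g_p^2\le\ell\sum_I\sum_{p\in\cP}\sum_{k=1}^{p-1}\|S_I(k/p)\|^2,
\]
where $I$ runs over all dyadic intervals.

The fractions $k/p$ are distinct, and at mutual distance at least $N^{-2}$ modulo $1$. Because $F$ is quadratic, its values lie in an interval of length $CN^2$. The coefficient of $e(m\theta)$ in $S_I$ has norm at most $r_I(m)$. So \eqref{eq:ls} gives
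\[
\sum_{p\in\cP}p^5g_p^2\le C\ell N^2\sum_I\sum_mr_I(m)^2 .
\]
Intervals of the same length are disjoint. Each of the $\ell$ lengths therefore contributes at most the number of pairs $(x,x')$ with $F(x)=F(x')$ to the double sum. By Lemma~\ref{lem:energy} below, this number is at most $C\ell N^2$. Since $p>N/2$, we obtain \eqref{eq:budget}.

By \eqref{eq:budget}, at most $CN/\ell^3$ primes in $\cP$ have $g_p>\ell^3/p$. They form a fraction at most $C\ell^{-2}$. For the other primes, (a) and (b) follow from parts (b) and (c) of Lemma~\ref{lem:gd}.
\end{proof}

\begin{lemma}\label{lem:energy}
If $F$ has degree two and is not of linear type, then at most $C\ell N^2$ pairs $x,x'\in\{0,\dots,N-1\}^2$ satisfy $F(x)=F(x')$.
\end{lemma}

\begin{proof}
Write $F(x)=\frac12x^\top Hx+w^\top x+F(0)$, where $H$ is a symmetric integer matrix and $w\in\Z^2$.

Suppose $H$ is invertible. The equation says that $h=x-x'$ is orthogonal to $u=H(x+x')+2w$. These integer vectors have length at most $CN$ and determine $(x,x')$. There are $O(N^2)$ pairs with $h=0$ or $u=0$. In any other pair, $h$ is an integer multiple of a primitive vector $v=(v_1,v_2)$, and $u$ is an integer multiple of $(-v_2,v_1)$. Their number is at most $\sum_{0<\|v\|\le CN}C(N/\|v\|)^2\le C\ell N^2$.

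Suppose $H$ has rank one. The quadratic part of $F$ is then $As^2$, where $s=\alpha a+\beta b$ with $\alpha,\beta$ coprime and $A$ is a nonzero integer. Complete $s$ to unimodular integer coordinates $(s,u)$, both of size $O(N)$. Then $F=As^2+Bs+B'u+F(0)$, and $B'\ne0$ because $F$ is not of linear type. The equation becomes
\[
(s-s')\big(A(s+s')+B\big)=B'(u'-u).
\]
The two integer factors on the left determine $(s,s')$. Each is $O(N)$, and so is their product, which leaves $O(\ell N)$ choices. Each of the $O(N)$ values of $u$ then determines $u'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Let $F$ have linear type. Since $\deg Q\le2$, at least $p/2$ labels occur. If $V\Phi$ has margin one, the rows of $V$ for any two of these labels are at distance at least $1$. All but at most one of these rows thus have norm at least $1/2$. So $\Gamma_p(\Phi)\ge p/10$ for every $\Phi$, and Theorem~\ref{thm:easy} matches this bound.

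Otherwise, $g_p\le\ell^3/p$ for both $\Phi$ and $\Phi_{\bin}$ outside a fraction $C\ell^{-2}$ of the primes. There both costs are at least $p^2/(4\ell^6)$, by Lemma~\ref{lem:gd}(b). Lemma~\ref{lem:gd}(c), applied to all of $X_p$, gives $\Gamma_p(\Phi_{\bin})\le p^2\ell^C$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:share}}

\begin{proof}[Proof of (a)]
If $\theta\notin\Z$ is a fraction with denominator at most $N$, then
\begin{equation}\label{eq:doubling}
\sum_{j=0}^{\ell-1}\cos(2\pi2^j\theta)\le\ell-1 .
\end{equation}
Indeed, $\operatorname{dist}(2^j\theta,\Z)$ starts at $1/N$ or more, and doubles as long as it is below $1/4$. So it reaches $1/4$ for some $j<\ell$, and that cosine is at most $0$.

For each $q\in\cQ$, fix a character $\chi_q$ of order $q-1$. Form a block from the real and imaginary parts of $\chi_q(a)^{2^j}$ for $0\le j<\ell$, together with one coordinate $\sqrt\ell\,\one\{q\mid a\}$. Each block has squared norm $\ell$. Let $E(a)$ be the concatenation of the blocks, divided by $\sqrt{M\ell}$. For $p\in\cQ$ take
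\[
h_0=2\ell-1,\qquad h_c(x)=2\sum_{j=0}^{\ell-1}\operatorname{Re}\Big[\big(\chi_p(a)\chi_p(b)\overline{\chi_p(c)}\big)^{2^j}\Big]\quad(c\ne0).
\]
If $ab=0$, then $h_c=0$ for all $c\ne0$. Otherwise the correct logit is $2\ell$, and by \eqref{eq:doubling} every other nonzero class has logit at most $2\ell-2$. In both cases the margin is at least one.

For $c\ne0$, $h_c$ is a combination of $4\ell$ products of two coordinates of $z$, with coefficients at most $4M\ell$ in absolute value. By \eqref{eq:monomial}, $\|h_c\|_{\Phi_E}\le CM\ell^2$. The same bound holds for $h_0$. Summing the squares proves (a).
\end{proof}

For (b) we use the bound of \citet{burgess}. For every $\varepsilon>0$ there is a $C_\varepsilon$ such that every primitive character $\chi$ modulo $m>1$ and every $H\ge1$ satisfy
\begin{equation}\label{eq:burgess}
\Big|\sum_{a=1}^H\chi(a)\Big|\le C_\varepsilon H^{1/2}m^{3/16+\varepsilon}.
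\end{equation}
For a real positive semidefinite $N\times N$ matrix $B$ with unit diagonal and a character $\chi$ modulo $p$, define
\[
\lambda_\chi(B)=p^{-2}\sum_{a,a'<p}\chi(a)\overline{\chi(a')}B(a,a').
\]
These numbers are nonnegative. By orthogonality, their sum over all $\chi$ modulo $p$ is at most $1$. Let $G_i(a,a')=\langle E(a),E(a')\rangle^i$. Each $G_i$ is such a matrix.

\begin{proof}[Proof of (b)]
\textbf{Step 1: the signal is quadratic in the table.}
The binomial theorem gives
\[
\langle\Phi_E(x),\Phi_E(x')\rangle=\sum_{i,j\ge0}c_{ij}\,G_i(a,a')\,G_j(b,b'),\qquad c_{ij}=\kappa_{i+j}2^{-i-j}\binom{i+j}{i},
\]
and the $c_{ij}$ sum to $1$. By Lemma~\ref{lem:char} below,
\[
p\,g_p^2\le\frac9p+2\sum_{i,j}c_{ij}\sum_{\chi\ne\chi_0}\lambda_\chi(G_i)\lambda_\chi(G_j).
\]
Terms with $i=0$ or $j=0$ vanish. By \ref{A3}, those with $i+j>N^2$ contribute at most $C/N$. For the rest, put
\[
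\overline G=\frac1Z\sum_{j=1}^{2N^2}\frac{G_j}{j},\qquad Z=\sum_{j=1}^{2N^2}\frac1j\le C\ell,\qquad\bar\lambda_\chi=\lambda_\chi(\overline G).
\]
Lemma~\ref{lem:powers} below gives $\lambda_\chi(G_i)\le C\ell^3\bar\lambda_\chi+3/N$ for $1\le i\le N^2$. Therefore
\begin{equation}\label{eq:quadratic}
p\,g_p^2\le\frac CN+C\ell^6\sum_{\chi\ne\chi_0}\bar\lambda_\chi^2 .
\end{equation}

\textbf{Step 2: different primes compete for the trace of $\overline G$.}
For each $p\in\cQ$, select the $M$ nonprincipal characters with the largest $\bar\lambda_\chi$, and let $\mu_p$ be the sum of these $M$ values. To each of the $M^2$ selected characters attach the vector
\[
\xi_\chi=p^{-1/2}\big(\overline{\chi(a)}\,\one\{a<p\}\big)_{a<N}.
\]
Then $\|\xi_\chi\|\le1$ and $\bar\lambda_\chi=\xi_\chi^*\overline G\xi_\chi/p$. Distinct vectors for the same prime are orthogonal. If $\chi$ and $\chi'$ belong to primes $p\ne q$, then $\chi\overline{\chi'}$ is primitive modulo $pq$. So \eqref{eq:burgess} with $\varepsilon=1/272$ gives
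\[
|\xi_\chi^*\xi_{\chi'}|\le CN^{-1}N^{1/2}N^{3/8+1/136}=CN^{-2/17}\le CM^{-2}.
\]
The Gram matrix of the selected vectors thus has absolute row sums at most $C$. Hence $\sum_\chi\xi_\chi\xi_\chi^*$ has operator norm at most $C$, and
\[
\sum_{p\in\cQ}\mu_p\le\frac2N\operatorname{tr}\Big(\overline G\sum_\chi\xi_\chi\xi_\chi^*\Big)\le\frac CN\operatorname{tr}\overline G=C .
\]
At least half of the primes in $\cQ$ therefore have $\mu_p\le C/M$. For such a prime, each unselected $\chi\ne\chi_0$ has $\bar\lambda_\chi\le\mu_p/M$, and these values sum to at most $1$. So
\[
\sum_{\chi\ne\chi_0}\bar\lambda_\chi^2\le\mu_p^2+\mu_p/M\le C/M^2 .
\]
Substitute this into \eqref{eq:quadratic}, and use Lemma~\ref{lem:gd}(b) for the cost.
\end{proof}

\begin{lemma}\label{lem:char}
Let $F=ab$, and let $\Psi$ map $X_p$ into the unit ball of a complex Euclidean space. Then
\[
g_p(\Psi)^2\le9p^{-2}+2p^{-5}\sum_{\chi\ne\chi_0}\Big\|\sum_{x\in X_p}\chi(ab)\Psi(x)\Big\|^2 .
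\]
\end{lemma}

\begin{proof}
Put $m_c=\E_x[\one\{y(x)=c\}\Psi(x)]$. Then $g_p^2$ is the sum of the squared distances from the $m_c$ to their mean. It can only increase if we replace that mean by the mean $\bar m$ over $c\ne0$. We have $\|m_0\|\le2/p$ and $\|\bar m\|\le1/p$. Parseval's identity on $(\Z/p\Z)^\times$ gives
\[
\sum_{c\ne0}\|m_c-\bar m\|^2=\frac1{p-1}\sum_{\chi\ne\chi_0}\big\|\E_x[\chi(ab)\Psi(x)]\big\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:powers}
For $1\le i\le N^2$, we have $\lambda_\chi(G_i)\le C\ell^2\sum_{j=1}^{2N^2}\lambda_\chi(G_j)/j+3/N$.
\end{lemma}

\begin{proof}
Put $m=8\ell$. If $i\le8m^2$, the term $j=i$ suffices, so assume $i>8m^2$.

For each $v\in[0,1]$, the function $s\mapsto v^s$ on $[i,2i]$ is within $1/N$ of a polynomial of degree at most $m$. If $v^i\le1/N$, take the zero polynomial. Otherwise $s\log(1/v)\le2\log N$, and the Taylor polynomial of the exponential has error at most $(2\log N)^{m+1}/(m+1)!\le1/N$.

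Apply this to each term of the real function
\[
R(s)=p^{-2}\sum_{a,a'<p}\operatorname{Re}\big(\chi(a)\overline{\chi(a')}\big)\,\big(\operatorname{sgn}G_1(a,a')\big)^i\,|G_1(a,a')|^s .
\]
We obtain a real polynomial $P$ of degree at most $m$ with $|P-R|\le1/N$ on $[i,2i]$. At integers $j$ of the same parity as $i$, we have $R(j)=\lambda_\chi(G_j)\ge0$.

Let $B=\max_{[i,2i]}|P|$. Markov's inequality for polynomials gives $|P'|\le2m^2B/i$ on $[i,2i]$. So $|P|\ge B/2$ on a subinterval of length $i/(4m^2)>2$. This subinterval contains at least $i/(16m^2)$ integers $j$ of the same parity as $i$, and each has $\lambda_\chi(G_j)\ge B/2-1/N$. Hence
\[
\sum_{j=1}^{2N^2}\frac{\lambda_\chi(G_j)}{j}\ge\frac{B/2-1/N}{32m^2}.
\]
Since $\lambda_\chi(G_i)\le B+1/N$, the lemma follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:two}}

Call a function \emph{digital} if it has the form $u(a)=\zeta\prod_{j<\ell}\zeta_j^{a_j}$, where $\zeta$ and the $\zeta_j$ are complex numbers of modulus one.

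\begin{proof}
Write $f=\sum_jv_j\phi(\langle w_j,z\rangle)$. Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\log p-L(f)\le\E_x\Big[f_{y(x)}(x)-\frac1p\sum_cf_c(x)\Big]\le\sum_j\|v_j\|\|w_j\|\cdot\sup_{\|w\|=1}g_p\big(\phi(\langle w,z\rangle)\big),
\]
and $\sum_j\|v_j\|\|w_j\|\le\|W_1\|\|W_2\|$. We show that the supremum is at most $Cp^{-5/9}$.

Extend $\phi$ from $[-1,1]$ to a continuous piecewise linear function of period $4$. Its Fourier coefficients are absolutely summable. As $g_p$ is a seminorm, it is enough to bound $g_p(\Psi)$ for $\Psi(x)=e(\langle w,z(x)\rangle)$, uniformly over all real vectors $w$. Such a $\Psi$ equals $u(a)u'(b)$ with $u$ and $u'$ digital. Orthogonality gives $\sum_\chi|\sum_{b<p}u'(b)\chi(b)|^2\le p^2$. So Lemma~\ref{lem:char} and Lemma~\ref{lem:digits} below give
\[
g_p(\Psi)^2\le9p^{-2}+2p^{-3}\max_{\chi\ne\chi_0}\Big|\sum_{a<p}u(a)\chi(a)\Big|^2\le Cp^{-10/9}.
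\]
This proves the first claim.

For the second, we compare with a network that memorizes. Let $w$ be a standard Gaussian vector in $\R^{2\ell+2}$. The random feature $\sqrt2\,\phi(\langle w,z\rangle)$ has the kernel $\rho$ of Appendix~\ref{app:relu}. By Lemma~\ref{lem:gd}(c), there is a function $V(w)\in\R^p$ with $\E\|V(w)\|^2\le n\ell^C$ and
\[
\be_{y(x_i)}=\sqrt2\,\E_w\big[V(w)\phi(\langle w,z(x_i)\rangle)\big]\qquad(1\le i\le n).
\]
Put $B=\sqrt2\,\E[\|V(w)\|\|w\|]\le\sqrt n\,\ell^C$. The vector $(\be_{y(x_i)})_i\in\R^{np}$ lies in $B$ times the convex hull of the compact set
\[
\big\{\big(v\,\phi(\langle w,z(x_i)\rangle)\big)_i:\|v\|\le1,\ \|w\|\le1\big\}.
\]
By Carath\'eodory's theorem, $np+1$ neurons realize it with $\sum_j\|v_j\|\|w_j\|\le B$. Multiply the output by $\log(p/\omega)$, and rescale each neuron so that $\|v_j\|=\|w_j\|$. This network has training loss at most $\omega$, and its objective is at most $\omega(1+2B\log(p/\omega))$. The same bound applies to each of the two terms of the objective at a minimizer. This bounds $\hL$ and the weights, and the first claim then bounds $L$.
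\end{proof}

\begin{lemma}\label{lem:digits}
For every digital $u$ and every $\chi\ne\chi_0$ modulo $p$, we have $|\sum_{a<p}u(a)\chi(a)|\le Cp^{17/18}$.
\end{lemma}

\begin{proof}
Let $I\subset[0,p)$ be a dyadic interval of length $2^r$, and put $P(\theta)=\prod_{j<r}(1+\zeta_je(2^j\theta))$. Then $|\sum_{a\in I}u(a)e(a\theta)|=|P(\theta)|$. The additive Fourier coefficients of $\chi$ are normalized Gauss sums, of modulus at most $p^{-1/2}$. Hence
\[
\Big|\sum_{a\in I}u(a)\chi(a)\Big|\le p^{-1/2}\sum_{k=0}^{p-1}|P(k/p)|\le p^{-1/2}\int_0^1\big(p|P|+|P'|\big)\le C\sqrt p\int_0^1|P| .
\]
The middle step compares $|P(k/p)|$ with the average of $|P|$ over $[k/p,(k+1)/p]$. The last step is Bernstein's inequality $\int|P'|\le2\pi2^r\int|P|$.

We remove the factors of $P$ two at a time. The first two have modulus $A(\theta)=4|\cos\sigma||\cos\tau|$, where $\sigma-\pi\theta$ and $\tau-2\pi\theta$ are constants. By the Cauchy--Schwarz inequality,
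\begin{align*}
\frac14\sum_{i=0}^3A(\theta+i/4)
&=|\cos\tau|\big(|\cos\sigma|+|\sin\sigma|\big)+|\sin\tau|\big(|\cos(\sigma+\tfrac\pi4)|+|\sin(\sigma+\tfrac\pi4)|\big)\\
&\le\big(2+|\sin2\sigma|+|\cos2\sigma|\big)^{1/2}\le(2+\sqrt2)^{1/2}.
\end{align*}
The remaining factors equal $P_1(4\theta)$, where $P_1$ is a product of the same form with $r-2$ factors. They are unchanged by the shifts $i/4$, so $\int|P|\le(2+\sqrt2)^{1/2}\int|P_1|$. Since $2+\sqrt2<3.42<2^{16/9}$, induction gives
\[
\int_0^1|P|\le2(2+\sqrt2)^{r/4}\le2\cdot2^{4r/9}.
\]
The intervals that make up $[0,p)$ have distinct lengths, all at most $p$. Summing over them gives $Cp^{1/2+4/9}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:three}}

\begin{proof}
The first hidden layer computes the constant $1$ and the $\ell^2$ products $a_ib_k=\phi(a_i+b_k-1)$. Their arguments are linear in $z(x)$, with weights $O(\sqrt\ell)$. For $0\le j<\ell$, let
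\[
t_j(x)=\sum_{i,k<\ell}\{2^{i+j+k}/p\}\,a_ib_k\in[0,\ell^2],
\]
where braces denote the fractional part. Then $t_j(x)\equiv2^jab/p\pmod1$. By \eqref{eq:doubling}, the logits
\[
h_c(x)=2\sum_{j<\ell}\cos\big(2\pi(t_j(x)-2^jc/p)\big)
\]
have margin two.

The second hidden layer computes the constant $1$ and the units $\phi(t_j-k/(100\ell))$ for $j<\ell$ and $0\le k<100\ell^3$. Each summand of $h_c$ is a $4\pi$-Lipschitz function of $t_j$. Its piecewise linear interpolant on this grid is a combination of these units with bounded coefficients, and has error at most $4\pi/(100\ell)$. So every $h_c$ is reproduced within $1/4$, and the network has margin one. Its hidden widths and weights are at most $\ell^{C_1}$.

Each logit of a network in $\mathcal N$ depends on at most $\ell^C$ weights and is $\ell^C$-Lipschitz in each. Rounding all weights to a fine enough grid, of mesh $\ell^{-C}$, therefore changes every logit by at most $1/8$. There are at most $\exp(p\ell^C)$ rounded networks. One that has margin below $3/4$ on a fraction $\eta$ of $X_p$ has margin $3/4$ on the whole training set with probability at most $\exp(-\eta n)$. Take $\eta=p\ell^{C}/n$ with a large enough $C$, and apply a union bound. With probability at least $1-\exp(-p)$, every rounded network with margin $3/4$ on the training set has it outside a fraction $\eta$ of $X_p$.

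A network with margin one on the training set rounds to such a network. It therefore has margin $1/2$ outside a fraction $\eta$ of $X_p$.
\end{proof}

\subsection{ReLU Kernels Satisfy the Assumptions}\label{app:relu}

Let $\rho(u)=\big(u(\pi-\arccos u)+\sqrt{1-u^2}\big)/\pi$. With $h\ge1$ hidden layers, the random-feature kernel is the iterate $\rho^{\circ h}$ \citep{cho}. The normalized tangent kernel \citep{jacot} is $\Theta_h/(h+1)$, where
\[
\Theta_0(u)=u,\qquad\Theta_h=\rho^{\circ h}+\Theta_{h-1}\cdot\big(\rho'\circ\rho^{\circ(h-1)}\big).
\]
We have $\rho(0)=1/\pi$, $\rho'(0)=1/2$, $\rho''(u)=(1-u^2)^{-1/2}/\pi$ and $\rho(1)=\rho'(1)=1$. So all Taylor coefficients are nonnegative, and \ref{A1} holds for both kernels.

The coefficient of $u^{2j+2}$ in $\rho$ is
\[
\frac{\binom{2j}{j}4^{-j}}{\pi(2j+1)(2j+2)}\ge\frac1{\pi(2j+3)^3}.
\]
Coefficient by coefficient, $\Theta_h\ge\rho^{\circ h}\ge2^{1-h}\rho$. This gives \ref{A2}.

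Finally, $1-\rho(u)\le1-u$ and $1-\rho'(u)\le\sqrt{1-u}$ on $[0,1]$. Both kernels therefore satisfy $1-\kappa(u)\le C_h\sqrt{1-u}$ there. Taking $u=1-1/K$ gives $\frac12\sum_{k>K}\kappa_k\le C_hK^{-1/2}$, which is \ref{A3}.

\end{document}
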